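\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Computing a Higher-Order Generalized Singular Value Decomposition with Dimension-Free Bounds on the Left Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order generalized singular value decomposition (HO-GSVD) writes $N$ real matrices with $n$ columns as $A_i=U_i\Sigma_iV\T$. For $N\ge3$ the unit columns of $U_i$ need not be orthogonal, so terms with small generalized singular values can add up to a large matrix. We show that the existing constructions can give $\|U_i\|$ equal or arbitrarily close to $\sqrt n$, the largest possible value. We then give a deterministic algorithm that achieves $\|U_i\|\le13\sqrt N$ for all $i$, whatever the dimensions and ranks of the $A_i$, provided that their stack has full column rank. It retains the common and isolated subspaces and yields the GSVD for $N=2$. Its cost is polynomial in exact arithmetic with the symmetric eigendecomposition as a primitive. For $n\ge N$, no choice of $V$ improves the worst-case order $\sqrt N$. We also show, nonconstructively, that bounds $\|U_i\|^2\le c_i$ can be met with an orthogonal $V$ for all data of all sizes if and only if $\sum_i1/c_i\le1$. For the computed factorization, the generalized singular values determine truncation errors and ranks up to factors that depend only on $N$.
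\end{abstract}

\section{Introduction}

The \emph{generalized singular value decomposition} (GSVD) \cite{VL,PS} expands two matrices in one shared basis of right vectors and two orthonormal families of left vectors. Ponnapalli, Saunders, Van Loan and Alter \cite{PSVA} introduced the \emph{higher-order GSVD} (HO-GSVD) to compare $N\ge2$ datasets $A_i\in\R^{m_i\times n}$ in the same way. It has the form
\begin{equation}\label{eq:fact}
A_i=U_i\Sigma_iV\T=\sum_{k=1}^n\sigma_{i,k}u_{i,k}v_k\T,\qquad i=1,\dots,N.
\end{equation}
Every nonsingular $V$ gives such a factorization. If $x_1,\dots,x_n$ are the columns of $V^{-\mathsf T}$, the \emph{generalized singular values} and \emph{left basis vectors} are
\begin{equation}\label{eq:u}
\sigma_{i,k}=\|A_ix_k\|,\qquad u_{i,k}=A_ix_k/\sigma_{i,k}.
\end{equation}
When $\sigma_{i,k}=0$ the term is absent from \eqref{eq:fact}, and we set $u_{i,k}=0$.

The content of an HO-GSVD thus lies in the choice of $V$. In \cite{PSVA}, it is the eigenvector matrix of the arithmetic mean of the quotients $(A_i\T A_i)(A_j\T A_j)^{-1}$, $i\ne j$. Kempf, Goulart and Duncan \cite{KGD} admit rank-deficient matrices by replacing $A_i\T A_i$ with $A_i\T A_i+\pi A\T A$, where $A$ is the stack of the $A_i$ and $\pi>0$. Their construction finds the \emph{common subspace}, which all datasets weight equally, and the \emph{isolated subspace}, spanned by directions that belong to a single dataset. The left basis vectors of these two subspaces are orthogonal to all others.

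For the remaining left basis vectors there is no such guarantee when $N\ge3$. This matters because $\sigma_{i,k}$ is read as the importance of $v_k$ in dataset $i$. Discarding terms with $\sigma_{i,k}\le\eta$ causes an error, relative to $A$, of at most $\eta\|U_i\|$. For the GSVD this is at most $\eta$, but in general one knows only that $\|U_i\|\le\sqrt n$. We show that this trivial bound cannot be improved for the constructions of \cite{PSVA,KGD}. We therefore ask whether one can compute a different $V$ for which all $\|U_i\|$ are bounded independently of $n$ and of the data. Our main result is an algorithm that does so, with a bound of the optimal order $\sqrt N$.

The question is a form of approximate joint diagonalization of the matrices $A_i\T A_i$. The classical methods optimize a likelihood criterion \cite{Flury,Pham}, and recent error bounds concern families that are close to a diagonalizable one \cite{HK}. We assume no such closeness. The best bound that we can extract from the literature uses a greedy argument of Knill, Laflamme and Viola \cite{KLV}. Any $d$-dimensional subspace contains $\lceil d/(N+1)\rceil$ orthonormal vectors whose images under each $A_i$ are orthogonal, because each chosen vector imposes $N+1$ linear conditions on the later ones. Repeating this on orthogonal complements gives $\|U_i\|^2\le1+(N+1)\ln n$. Our algorithm removes the dependence on $n$. One of its subroutines uses the barrier method of Batson, Spielman and Srivastava \cite{BSS}, and our nonconstructive bound with exact constants rests on a theorem of Rattray \cite{Rattray,BK}.

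Section~\ref{sec:main} states the upper bound, proves its optimality and defines the new factorization. Section~\ref{sec:common} treats the common and isolated subspaces, and Section~\ref{sec:comp} makes the comparison with earlier decompositions. The algorithm and its analysis are in Section~\ref{sec:alg}. Section~\ref{sec:app} applies the bound to truncation and rank estimation.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\preceq$ is the semidefinite order. We write $H\ominus E$ for the orthogonal complement of $E$ in $H$. The standard singular values of $Q$ are $s_1(Q)\ge s_2(Q)\ge\cdots$, continued by zeros.

\section{Main results}\label{sec:main}

The first three results concern arbitrary real matrices with $n$ columns. In each of them the left factors are determined from the right factor by \eqref{eq:u}. Operation counts refer to exact real arithmetic, and a symmetric eigendecomposition or SVD of order $d$ is counted as $O(d^3)$ operations.

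\begin{theorem}\label{thm:main}
Given $Q_i\in\R^{m_i\times n}$, $i=1,\dots,N$, Algorithm~\ref{alg} computes an orthogonal $Z\in\R^{n\times n}$ such that the factorizations $Q_i=U_i\Sigma_iZ\T$ satisfy
\begin{equation}\label{eq:bound}
\|U_i\|^2\le164N,\qquad i=1,\dots,N.
\end{equation}
The algorithm is deterministic and can be carried out in $O(mn^2+Nn^3+n^4)$ operations, where $m=\sum_im_i$.
\end{theorem}

The proof is given in Section~\ref{sec:alg}. Write $K_i=Q_i\T Q_i$. Then $Z\T K_iZ=\Sigma_iU_i\T U_i\Sigma_i$ has diagonal part $\Sigma_i^2$, and
\begin{equation}\label{eq:dom}
\|U_i\|^2\le c\quad\Longleftrightarrow\quad Z\T K_iZ\preceq c\,\Sigma_i^2.
\end{equation}
Theorem~\ref{thm:main} therefore finds, for any $N$ positive semidefinite matrices, one orthonormal basis in which each is at most $164N$ times its own diagonal. The next theorem shows that the factor $N$ is needed, even if the right factor is only required to be nonsingular.

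\begin{theorem}\label{thm:lower}
Let $c_1,\dots,c_N\ge1$.
\begin{enumerate}
\item[(a)] If $\sum_i1/c_i>1+(N-1)/n$, there are nonsingular $A_1,\dots,A_N\in\R^{n\times n}$ such that every orthogonal $V$ gives $\|U_i\|^2>c_i$ for some $i$.
\item[(b)] If $\sum_i1/c_i>2+(N-2)/n$, there are nonsingular $A_1,\dots,A_N\in\R^{n\times n}$ such that every nonsingular $V$ gives $\|U_i\|^2>c_i$ for some $i$.
\end{enumerate}
In particular, for $n\ge N\ge3$ there are data for which $\max_i\|U_i\|^2>N/3$ in every factorization \eqref{eq:fact}.
\end{theorem}

The proof needs a dimension count of the kind used for zero patterns under unitary similarity \cite{AD}.

\begin{lemma}\label{lem:generic}
There is a matrix $G\in\R^{Nn\times n}$ such that any $n$ of its rows are linearly independent and $GZ$ has at most $n(n-1)/2$ zero entries for every orthogonal $Z$.
\end{lemma}

\begin{proof}
The first property holds for almost every $G$. Fix $p>n(n-1)/2$ positions. The pairs $(Y,Z)$, with $Y\in\R^{Nn\times n}$ zero in these positions and $Z$ orthogonal, form a manifold of dimension $Nn^2-p+n(n-1)/2<Nn^2$. Its image under the smooth map $(Y,Z)\mapsto YZ\T$ has measure zero. There are finitely many sets of positions, so the second property also holds for almost every $G$.
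\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split $G$ into square blocks $G_1,\dots,G_N$, and for $\epsilon>0$ let
\[
A_i^\epsilon=\diag(1,\epsilon,\dots,\epsilon^{n-1})\,G_i .
\]
Suppose that for every $\epsilon$ some admissible $V$ gives left factors with $\|U_i^\epsilon\|^2\le c_i$ for all $i$. Let $X^\epsilon$ be $V^{-\mathsf T}$ with its columns scaled to unit length, which does not change the left factors. Along a sequence $\epsilon\to0$ we have $X^\epsilon\to X$ and $U_i^\epsilon\to U_i$. The limits have unit columns, and $\|U_i\|^2\le c_i$.

If $(G_ix_k)_a\ne0$ and $b>a$, then
\[
|(u_{i,k}^\epsilon)_b|\le\epsilon^{b-a}\frac{|(G_ix_k^\epsilon)_b|}{|(G_ix_k^\epsilon)_a|}\longrightarrow0 .
\]
Thus $u_{i,k}$ is supported on the first $a$ coordinates. The first $a$ rows of $U_i$ have squared Frobenius norm at most $c_ia$, so row $a$ of $G_iX$ has at most $c_ia$ nonzero entries. By the trapezoidal rule for the convex function $t\mapsto\max\{n-c_it,0\}$, which vanishes at $t=n$, the number of zeros of $GX$ is at least
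\[
\sum_{i=1}^N\sum_{a=1}^n\max\{n-c_ia,0\}\ge\frac{n^2}2\sum_{i=1}^N\frac1{c_i}-\frac{Nn}2 .
\]
In case (a), $X$ is orthogonal and there are at most $n(n-1)/2$ zeros. In case (b), each column of $GX$ has at most $n-1$ zeros, giving at most $n(n-1)$ in total. Each bound contradicts the corresponding hypothesis. The last assertion is (b) with $c_i=N/3$.
\end{proof}

For orthogonal right factors, Theorem~\ref{thm:lower} describes the only obstruction to dimension-free bounds.

\begin{theorem}\label{thm:region}
Let $c_1,\dots,c_N\ge1$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] For every $n$ and all $Q_1,\dots,Q_N$ with $n$ columns, there is an orthogonal $Z$ such that $Q_i=U_i\Sigma_iZ\T$ with $\|U_i\|^2\le c_i$ for all $i$.
\item[(b)] $\sum_i1/c_i\le1$.
\end{enumerate}
Moreover, if all $Q_i$ have full column rank and the weights $w_i>0$ sum to one, some orthogonal $Z$ gives
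\begin{equation}\label{eq:mean}
\sum_{i=1}^Nw_iU_i\T U_i=I .
\end{equation}
\end{theorem}

\begin{proof}
We use Rattray's theorem in the form \cite[Thm.~1]{BK}: if $f$ is a continuous real function of two unit vectors in $\R^n$ with $f(x,y)=f(y,x)=-f(-x,y)$, then some orthonormal basis satisfies $f(z_k,z_l)=0$ for all $k\ne l$. For matrices of full column rank, the function
\[
f(x,y)=\sum_{i=1}^Nw_i\frac{x\T K_iy}{\|Q_ix\|\,\|Q_iy\|}
\]
is admissible and has $f(x,x)=1$. This gives \eqref{eq:mean}, and hence $\|U_i\|^2\le1/w_i$.

Assume (b) and choose $w_i\ge1/c_i$ with sum one. Apply the preceding bound to the matrices $[Q_i\T,\ \epsilon I]\T$, and let $Z$ be a limit of the resulting bases along a sequence $\epsilon\to0$. Whenever $Q_iz_k\ne0$, the $k$th left basis vector converges to $u_{i,k}$ padded with zeros. The other columns of $U_i$ vanish, so $\|U_i\|^2\le c_i$. Conversely, if (b) fails, Theorem~\ref{thm:lower}(a) applies for large $n$.
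\end{proof}

This topological argument supplies no efficient way to find $Z$, so we base the factorization on Theorem~\ref{thm:main}. As in \cite{KGD}, assume that $N\ge2$ and that $A=[A_1\T,\dots,A_N\T]\T$ has rank $n$. Its thin QR factorization gives
\begin{equation}\label{eq:qr}
A_i=Q_iR,\qquad\det R\ne0,\qquad K_1+\dots+K_N=I .
\end{equation}
A \emph{joint eigenspace} is a nonzero subspace of the form $\bigcap_i\ker(K_i-\lambda_iI)$. Distinct joint eigenspaces are orthogonal.

\begin{definition}[Bounded HO-GSVD]\label{def}
Let the columns of $Z_0$ consist of orthonormal bases of all joint eigenspaces, and let $[Z_0,\ Z_\perp]$ be orthogonal. Let $Z'$ be the output of Algorithm~\ref{alg} for $Q_1Z_\perp,\dots,Q_NZ_\perp$. The \emph{bounded HO-GSVD} is the factorization \eqref{eq:fact} with
\[
V=R\T Z,\qquad Z=[Z_0,\ Z_\perp Z'].
\]
\end{definition}

Either block of $Z$ may be empty. Since $A_iV^{-\mathsf T}=Q_iZ$, the same $U_i$ and $\Sigma_i$ appear in $Q_i=U_i\Sigma_iZ\T$. The matrix $V$ has the same condition number as $A$.

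\section{Common and isolated subspaces}\label{sec:common}

The construction of \cite{KGD} takes $V=R\T Z$, where $Z$ is an orthogonal eigenvector matrix of
\begin{equation}\label{eq:T}
T_\pi=\frac1N\sum_{i=1}^N(K_i+\pi I)^{-1}.
\end{equation}
For nonsingular $K_i$, the value $\pi=0$ gives the construction of \cite{PSVA}. For $\pi>0$, the common and isolated subspaces are $R\T\mathcal T_N$ and $R\T\mathcal T_1$, where
\begin{align*}
\mathcal T_N&=\ker(T_\pi-\tau_{\min}I),&\tau_{\min}&=\frac1{\pi+1/N},\\
\mathcal T_1&=\ker(T_\pi-\tau_{\max}I),&\tau_{\max}&=\frac1\pi-\frac1{N\pi(1+\pi)} .
\end{align*}
Definition~\ref{def} does not involve $\pi$, but it recovers both subspaces.

\begin{theorem}\label{thm:common}
If $\rank A=n$, the bounded HO-GSVD has the following properties.
\begin{enumerate}
\item[(a)] $\|U_i\|^2\le164N$, and hence $\|U_i\|\le13\sqrt N$, for all $i$.
\item[(b)] The common subspace is spanned by columns $v_k$ for which $\sigma_{i,k}=1/\sqrt N$ for all $i$.
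\item[(c)] The isolated subspace is spanned by columns $v_k$ for which $\sigma_{i,k}$ equals $1$ for one $i$ and $0$ for the others.
\item[(d)] For the columns in \textup{(b)} and \textup{(c)}, $u_{i,k}\T u_{i,l}=0$ for all $i$ and all $l\ne k$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $z_k$ is a column of $Z_0$, then $z_l\T K_iz_k=0$ for $l\ne k$, so $u_{i,k}$ is orthogonal to every other column of $U_i$. Together with Theorem~\ref{thm:main}, this proves (a).

It remains to show that $\mathcal T_N$ and $\mathcal T_1$ are sums of joint eigenspaces with the stated values $\sigma_{i,k}^2=\lambda_i$; compare \cite[\S3]{KGD}. From \eqref{eq:qr},
\begin{align*}
T_\pi-\tau_{\min}I&=\frac{\tau_{\min}^2}{N}\sum_i(K_i-I/N)^2(K_i+\pi I)^{-1},\\
\tau_{\max}I-T_\pi&=\frac1{N\pi(1+\pi)}\sum_iK_i(I-K_i)(K_i+\pi I)^{-1}.
\end{align*}
All summands are positive semidefinite. Hence $\mathcal T_N=\bigcap_i\ker(K_i-I/N)$, and $z\in\mathcal T_1$ if and only if $K_iz\in\ker(I-K_i)$ for all $i$. By \eqref{eq:qr}, $K_j$ vanishes on $\ker(I-K_i)$ for $j\ne i$, and $z=\sum_iK_iz$. Therefore $\mathcal T_1=\bigoplus_i\ker(I-K_i)$, and each nonzero summand is the joint eigenspace with $\lambda_i=1$ and $\lambda_j=0$ for $j\ne i$.
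\end{proof}

\begin{remark}
With noisy data one selects eigenvalues of $T_\pi$ within a tolerance of $\tau_{\min}$ or $\tau_{\max}$, which splits $\R^n$ into three orthogonal subspaces. These can also be retained, by running Algorithm~\ref{alg} on each separately. Then $U_iU_i\T$ is a sum of three matrices of norm at most $164N$, so $\|U_i\|^2\le492N$.
\end{remark}

\section{Comparison with the GSVD and the standard HO-GSVD}\label{sec:comp}

When orthogonal left basis vectors are possible, Definition~\ref{def} finds them.

\begin{theorem}
Let $\rank A=n$. If some factorization \eqref{eq:fact} has $U_i\T U_i$ diagonal for all $i$, then so does the bounded HO-GSVD. For $N=2$, the bounded HO-GSVD is a GSVD.
\end{theorem}

\begin{proof}
In the given factorization, $A_i\T A_i=V\Sigma_i^2V\T$. Rescale the columns of $V$ so that $\sum_i\Sigma_i^2=I$. Then $VV\T=R\T R$, so $R^{-\mathsf T}V$ is orthogonal and diagonalizes every $K_i$. The joint eigenspaces therefore span $\R^n$, and $Z=Z_0$ in Definition~\ref{def}. For $N=2$ this always happens because $K_2=I-K_1$, and \eqref{eq:qr} gives $\Sigma_1^2+\Sigma_2^2=I$.
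\end{proof}

In general, the eigenvectors of \eqref{eq:T} give no bound better than $\sqrt n$, and tuning $\pi$ does not help.

\begin{theorem}\label{thm:bad}
Let $N=3$ and $n\ge2$.
\begin{enumerate}
\item[(a)] There are data with $A\T A=I$ and $\rank A_1=1$ such that, for every $\pi>0$, the HO-GSVD of \cite{KGD} has $\sigma_{1,k}>0$ for all $k$ and $\|U_1\|^2=n$.
\item[(b)] For every $\epsilon>0$ there are nonsingular $A_1,A_2,A_3$ for which the HO-GSVD of \cite{PSVA} has $\|U_1\|^2>n-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a=(1,\dots,1)\T/\sqrt n$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with $\frac12<\lambda_1<\dots<\lambda_n<\frac34$. In both parts we take $K_3=I-K_1-K_2$, $A_i=Q_i=K_i^{1/2}$ and $R=I$.

(a) Let $K_1=aa\T/4$ and $K_2=\Lambda$, so that $K_3\succ0$. Put
\[
D=((1+\pi)I-\Lambda)^{-1},\qquad b=Da,\qquad\Gamma=(\Lambda+\pi I)^{-1}+D .
\]
The entries of $b$ are positive. The diagonal entries $D_k$ and
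$\Gamma_k=(1+2\pi)/[(\lambda_k+\pi)(1+\pi-\lambda_k)]$
increase strictly with $k$. By the Sherman--Morrison formula, $(K_3+\pi I)^{-1}=D+\beta bb\T$ with $\beta>0$.

Suppose that $T_\pi$ has an eigenvector $z\perp a$. Then $(K_1+\pi I)^{-1}z=z/\pi$, so for some real $\mu$,
\[
(\Gamma-\mu I)z=-\beta(b\T z)\,b .
\]
If $b\T z=0$, then $z$ is a multiple of a coordinate vector, which contradicts $z\perp a$. We may thus assume $b\T z>0$, so that $(\Gamma_k-\mu)z_k<0$ for all $k$. By monotonicity, there is a $\theta$ such that $D_k-\theta$ has the sign of $\Gamma_k-\mu$ for all $k$. Then
\[
b\T z=(b-\theta a)\T z=\frac1{\sqrt n}\sum_k(D_k-\theta)z_k<0,
\]
a contradiction. So no eigenvector is orthogonal to $a$. In particular, all eigenvalues are simple, all $\sigma_{1,k}$ are positive, and every column of $U_1$ equals $\pm a$.

(b) Let $K_1=(aa\T+\delta I)/4$ with $0<\delta<1$, and $K_2=\eta\Lambda$ with small $\eta>0$. As $\eta\to0$, $3\eta T_0\to\Lambda^{-1}$, whose eigenvalues are simple. Hence $Z\to I$ after ordering the columns and fixing their signs, and
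\[
\|U_1\|^2\longrightarrow\Big\|\frac{aa\T+\delta I}{1/n+\delta}\Big\|=\frac{1+\delta}{1/n+\delta}.
\]
The limit exceeds $n-\epsilon$ for small $\delta$.
\end{proof}

Part (a) also shows that a matrix of rank $r$ need not receive $n-r$ zero generalized singular values, contrary to a remark in Section~6 of the arXiv version of \cite{KGD}.

\begin{remark}
No construction can also guarantee that the nonzero columns of every $U_i$ are independent. Take three pairwise nonparallel row vectors $A_1,A_2,A_3\in\R^{1\times2}$. Each of $x_1,x_2$ lies in at most one of their kernels, so some $U_i$ equals $[\pm1,\ \pm1]$.
\end{remark}

\section{Computing the bounded HO-GSVD}\label{sec:alg}

This section proves Theorem~\ref{thm:main}, so the $Q_i$ are again arbitrary. Put $u_i(x)=Q_ix/\|Q_ix\|$, with the convention $0/0=0$. We need an orthonormal basis for which all the matrices $U_iU_i\T=\sum_ku_i(z_k)u_i(z_k)\T$ have norm $O(N)$.

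We choose the basis vectors in batches and monitor the partial sums. Once the $i$th sum is large in a direction $y$, we close that direction by making all later batches orthogonal to $Q_i\T y$. This resembles the cup-emptying game of Dietz and Sleator \cite{DS}, where emptying one cup per round leaves a logarithmic backlog. To avoid the logarithm, we close all overloaded directions at once.

Doing so removes a subspace $B$ of uncontrolled dimension, and finding a good basis of $B$ is the original problem again. We get around this by mixing basis vectors of $B$, called \emph{guests}, with vectors chosen earlier, called \emph{hosts}. A host has a large image under every $Q_i$, which keeps the denominators in $u_i$ from being small. Hosts can be produced at a constant rate, and a trace count will show that they never run out.

\subsection{Hosts and guests}

The first lemma is an instance of the barrier method of \cite{BSS}. Its proof is in Appendix~\ref{app}.

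\begin{lemma}\label{lem:signs}
Let sets $S_1,\dots,S_N\subseteq\{1,\dots,N\}$ be revealed one at a time, each possibly depending on the earlier choices. On seeing $S_i$ one can choose $o_i\in\{0,1,-1\}^N$ with support $S_i$, in such a way that $\sum_io_io_i\T\preceq4NI$. The total cost is $O(N^4)$.
\end{lemma}

\begin{lemma}[Hosts]\label{lem:hosts}
Let $H\subseteq\R^n$ be a subspace with $\dim H\ge2N$. One can compute a subspace $E\subseteq H$ of dimension $2N$ and orthonormal $h_1,\dots,h_N\in E$ such that
\begin{equation}\label{eq:host}
\|Q_ix\|\le4\sqrt N\,\|Q_ih_k\|\,\|x\|\qquad\text{for all }x\in H\ominus E\text{ and all }i,k .
\end{equation}
\end{lemma}

\begin{proof}
Set $H_1=H$. For $i=1,\dots,N$, let $t_i$ be a unit vector maximizing $\|Q_it\|$ over unit $t\in H_i$, and put $f_i=\|Q_it_i\|$ and $H_{i+1}=H_i\ominus\spn\{t_i\}$. Since $t_i$ is a leading eigenvector of the compression of $K_i$ to $H_i$,
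\begin{equation}\label{eq:tri}
t_i\T K_ix=0,\qquad\|Q_ix\|\le f_i\|x\|\qquad(x\in H_{i+1}).
\end{equation}
Next, for $i=1,\dots,N$, define
\[
r_i=\sum_{j<i}\frac{t_i\T K_it_j}{f_i^2}\,o_j\in\R^N,\qquad S_i=\{k:|(r_i)_k|<\tfrac12\},
\]
with $r_i=0$ if $f_i=0$, and choose $o_i$ by Lemma~\ref{lem:signs}. Whatever the signs, every entry of $r_i+o_i$ has modulus at least $\frac12$.

Let $\Omega$ be the $N\times N$ matrix with rows $o_i\T/(2\sqrt N)$, so that $\Omega\T\Omega\preceq I$. Choose orthonormal $t_1',\dots,t_N'\in H_{N+1}$, let $E$ be the span of all $t_i$ and $t_i'$, and set
\[
[h_1,\dots,h_N]=[t_1,\dots,t_N]\,\Omega+[t_1',\dots,t_N']\,(I-\Omega\T\Omega)^{1/2}.
\]
These vectors are orthonormal. If $f_i>0$, then \eqref{eq:tri} gives
\[
f_i\|Q_ih_k\|\ge|t_i\T K_ih_k|=\frac{f_i^2}{2\sqrt N}\,|(r_i+o_i)_k|\ge\frac{f_i^2}{4\sqrt N}.
\]
Thus $f_i\le4\sqrt N\|Q_ih_k\|$ in all cases. Since $H\ominus E\subseteq H_{i+1}$, \eqref{eq:host} follows from \eqref{eq:tri}.
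\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
Let $h,b$ be orthonormal with $h\T K_ib=0$, and put $z_\pm=(h\pm b)/\sqrt2$ and
\begin{equation}\label{eq:g}
g_i(b)=\frac{Q_ib}{\big(\|Q_ih\|^2+\|Q_ib\|^2\big)^{1/2}}.
\end{equation}
Then $\|g_i(b)\|\le1$ and
\[
u_i(z_+)u_i(z_+)\T+u_i(z_-)u_i(z_-)\T\preceq2u_i(h)u_i(h)\T+2g_i(b)g_i(b)\T .
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the denominator in \eqref{eq:g}. If $\rho=0$, all terms vanish. Otherwise $\|Q_i(h\pm b)\|=\rho$, so the left-hand side equals $2\rho^{-2}Q_i(hh\T+bb\T)Q_i\T$. Both claims follow from $\rho\ge\max\{\|Q_ih\|,\|Q_ib\|\}$.
\end{proof}

\subsection{The algorithm and its analysis}

The algorithm maintains the unused subspace $H\subseteq\R^n$ and a pool of available hosts. For each $i$ it also maintains the orthogonal projector $P_i$ onto the directions of $\R^{m_i}$ that are still open, and a matrix $W_i\succeq0$ that holds the load on those directions.

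\begin{algorithm}\label{alg}
Start with $H=\R^n$, $P_i=I$, $W_i=0$ and an empty pool. Repeat the following pass until $H=\{0\}$ at the end of a pass.
\begin{enumerate}
\item \emph{Close overloaded directions.} For each $i$, let $Y_i$ be the spectral projector of $W_i$ for the eigenvalues that are at least $3N$. Replace $P_i$ by $P_i-Y_i$ and $W_i$ by $W_i-Y_iW_iY_i$. Let $B$ be the orthogonal projection of $\sum_i\range(Q_i\T Y_i)$ onto $H$, and replace $H$ by $H\ominus B$.
\item \emph{Assign guests.} While $\dim B>N$, remove a host $h$ from the pool, choose a unit $b\in B$ orthogonal to $K_1h,\dots,K_Nh$, record $b$ as the guest of $h$, and replace $B$ by $B\ominus\spn\{b\}$. Then record any orthonormal basis of what remains of $B$.
\item \emph{Produce hosts.} If $\dim H<2N$, set $E=H$ and record any orthonormal basis of $E$. Otherwise apply Lemma~\ref{lem:hosts}, record an orthonormal basis of $E$ that contains $h_1,\dots,h_N$, and add these $N$ hosts to the pool. In either case replace $H$ by $H\ominus E$.
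\item \emph{Update the loads.} For each vector $x$ recorded in this pass, define $g_i(x)$ by \eqref{eq:g} if $x$ is a guest, and by $g_i(x)=u_i(x)$ otherwise. Let $G_i$ be the matrix with these columns. Add $P_iG_iG_i\T P_i$ to $W_i$.
\end{enumerate}
Finally, replace each guest $b$ and its host $h$ by $(h\pm b)/\sqrt2$. Return these vectors and the unpaired recorded vectors as the columns of $Z$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $Y_i^t$ and $G_i^t$ for the matrices formed in pass $t$, and $P_i^t$ and $W_i^t$ for the values at its end, with $W_i^0=0$. Let $B^t$ be the subspace formed in step~1 of pass $t$, and put $d_t=\dim B^t$.

\emph{Two identities.} The range of $W_i$ always lies in that of $P_i$. Hence, for fixed $i$, the projectors $Y_i^1,\dots,Y_i^t,P_i^t$ are mutually orthogonal and sum to $I$. Adding up the changes of $W_i$ gives, for every completed pass $t$,
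\begin{equation}\label{eq:tele}
\sum_{s\le t}(P_i^sG_i^s)(P_i^sG_i^s)\T=W_i^t+\sum_{s\le t}Y_i^sW_i^{s-1}Y_i^s,
\end{equation}
and the terms on the right have mutually orthogonal ranges. After step~1 of pass $s$, every $x\in H$ satisfies $Y_i^sQ_ix=0$. Since $g_i(x)$ is a multiple of $Q_ix$, we have $Y_i^sG_i^t=0$ for $t>s$. Therefore
\begin{equation}\label{eq:split}
G_i^t=P_i^tG_i^t+Y_i^tG_i^t .
\end{equation}

\emph{The pool never runs out.} Suppose that pass $t$ has begun. Each earlier pass $s$ recorded $d_s+2N$ vectors and produced $N$ hosts. Every column of $G_i^s$ has norm at most one. Taking traces in \eqref{eq:tele} for $t-1$, and using $Y_i^tW_i^{t-1}Y_i^t\preceq W_i^{t-1}$, we obtain
\[
3N\sum_{s\le t}\rank Y_i^s\le\sum_{s\le t}\tr\big(Y_i^sW_i^{s-1}Y_i^s\big)\le\sum_{s<t}(d_s+2N).
\]
Sum over $i$ and use $d_s\le\sum_i\rank Y_i^s$. This gives $3\sum_{s\le t}d_s\le\sum_{s<t}d_s+2N(t-1)$, and so
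\[
\sum_{s\le t}d_s\le N(t-1).
\]
The left-hand side bounds the number of guests in passes $1,\dots,t$, and the right-hand side is the number of hosts produced before pass $t$. Thus step~2 always finds a host. The vector $b$ exists because $N$ linear conditions are imposed on a space of dimension greater than $N$.

The algorithm therefore terminates, after at most $1+n/(2N)$ passes. The recorded vectors form an orthonormal basis. Mixing acts orthogonally on disjoint pairs of them, so $Z$ is orthogonal.

\emph{The contribution of one pass.} Fix $i$ and $t$, and let $\nu$ be the norm of the restriction of $Q_i$ to $B^t$. Every host used in pass $t$ was produced in an earlier pass, whose subspace $H\ominus E$ contains $B^t$. By \eqref{eq:host}, all denominators in \eqref{eq:g} for this pass are at least $\nu/(4\sqrt N)$. The guests are orthonormal vectors of $B^t$. Hence their columns in $G_i^t$ form a matrix of norm at most $4\sqrt N$, however many there are; if $\nu=0$, these columns vanish. There are at most $3N$ other columns, each of norm at most one. Consequently
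\begin{equation}\label{eq:pass}
\|G_i^t\|^2\le19N,\qquad\|W_i^t\|\le3N+19N=22N,
\end{equation}
where the second bound uses $\|W_i\|<3N$ after step~1.

\emph{The contribution of all passes.} Put
\[
F_i=[P_i^1G_i^1,\ P_i^2G_i^2,\ \dots],\qquad F_i'=[Y_i^1G_i^1,\ Y_i^2G_i^2,\ \dots].
\]
By \eqref{eq:tele}, \eqref{eq:pass} and orthogonality of the ranges, $\|F_i\|^2\le22N$. The blocks of $F_i'$ also have mutually orthogonal ranges, so $\|F_i'\|^2\le19N$. By \eqref{eq:split}, the columns of $F_i+F_i'$ are the vectors $g_i(x)$ for all recorded $x$. Applying Lemma~\ref{lem:mix} to each pair gives
\[
U_iU_i\T\preceq2\sum_xg_i(x)g_i(x)\T=2(F_i+F_i')(F_i+F_i')\T .
\]
Therefore $\|U_i\|^2\le4(\|F_i\|^2+\|F_i'\|^2)\le164N$.

\emph{Cost.} If $m_i>n$, first replace $Q_i$ by its triangular QR factor. This changes neither $K_i$ nor the matrix $U_i\T U_i$ belonging to a given $Z$. These reductions and the final evaluation of \eqref{eq:u} cost $O(mn^2)$. Apart from the guests, a pass needs $O(N)$ factorizations and products of order at most $n$. It also needs at most one call of Lemma~\ref{lem:signs}, which occurs only if $2N\le n$. Its cost is thus $O(Nn^3)$. There are at most $n$ guests, each costing $O(n^3)$. The total is $O(mn^2+Nn^3+n^4)$.
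\end{proof}

The same operation count holds for Definition~\ref{def}. Given the joint eigenspaces of $K_1,\dots,K_{i-1}$, diagonalize the compression of $K_i$ to each of them, and within each resulting eigenspace, with eigenvalue $\lambda$, keep the kernel of $K_i-\lambda I$. This costs $O(n^3)$ for each $i$ and produces $Z_0$.

\section{Applications}\label{sec:app}

A bound on the left factors lets one read quantitative information from the generalized singular values alone, for each dataset and for each group of datasets.

\begin{corollary}\label{cor:app}
Let $\rank A=n$, consider the bounded HO-GSVD, and put $c=164N$. For $\alpha\in\R^N$, let $Q_\alpha$ be the stack of the matrices $\alpha_iQ_i$. Put $\sigma_k=(\sum_i\alpha_i^2\sigma_{i,k}^2)^{1/2}$ and order the columns so that $\sigma_1\ge\dots\ge\sigma_n$.
\begin{enumerate}
\item[(a)] For every nonempty $J\subseteq\{1,\dots,n\}$,
\[
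\max_{k\in J}\sigma_k\le\Big\|Q_\alpha\sum_{k\in J}z_kz_k\T\Big\|\le\sqrt c\,\max_{k\in J}\sigma_k .
\]
\item[(b)] For $1\le p\le n$ and every integer $r\ge0$,
\[
s_p(Q_\alpha)^2\le c\,\sigma_p^2,\qquad\Big(1-\frac{cr}p\Big)\sigma_p^2\le s_{r+1}(Q_\alpha)^2 .
\]
\item[(c)] The number of nonzero $\sigma_k$ lies between $\rank Q_\alpha$ and $c\,\rank Q_\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
The right-hand inequality in \eqref{eq:dom} is preserved under nonnegative combinations. Hence $Q_\alpha=U\diag(\sigma_k)Z\T$ with $\|U\|^2\le c$. This gives the upper bound in (a), and the lower bound follows by applying the matrix to $z_k$. Taking $J=\{p,\dots,n\}$ gives the first inequality in (b).

For the second, assume $\sigma_p>0$. Let $P$ be an orthogonal projector of rank at most $r$ with $\|(I-P)Q_\alpha\|=s_{r+1}(Q_\alpha)$. For $k\le p$, column $u_k$ of $U$ satisfies
\[
1=\|Pu_k\|^2+\|(I-P)u_k\|^2\le\|Pu_k\|^2+s_{r+1}(Q_\alpha)^2/\sigma_p^2 .
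\]
Sum over $k\le p$ and use $\sum_k\|Pu_k\|^2=\tr(PUU\T)\le cr$. Part (c) follows from (b), with $r=\rank Q_\alpha$ for the upper bound.
\end{proof}

For example, let $A_{i,J}=\sum_{k\in J}\sigma_{i,k}u_{i,k}v_k\T$ be the error made by deleting the terms in $J$ from \eqref{eq:fact}. Since $\|Ax\|=\|Rx\|$, part (a) gives
\[
\max_{k\in J}\sigma_{i,k}\le\max_{x\ne0}\frac{\|A_{i,J}x\|}{\|Ax\|}\le13\sqrt N\,\max_{k\in J}\sigma_{i,k}.
\]
The bound does not depend on the number of deleted terms. In particular, if some right basis vectors have small generalized singular values in all datasets outside a given group, they can all be removed together from those datasets.

\section{Conclusion}

For three or more matrices, an exact factorization \eqref{eq:fact} cannot in general have orthogonal left basis vectors. We have shown that one can nevertheless compute left factors of norm $O(\sqrt N)$ whenever the stacked matrix has full column rank, and that this order is optimal for $n\ge N$. The new factorization keeps the common and isolated subspaces of the arithmetic-mean constructions, whose left factors can have norm of order $\sqrt n$ already for $N=3$.

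The constant $164$ has not been optimized, and \eqref{eq:bound} improves on the trivial bound only for $n>164N$. Our analysis assumes exact arithmetic, and the term $n^4$ makes the algorithm more expensive than that of \cite{KGD} when $n\gg N$. We leave open a rounding-error analysis, an implementation of cubic cost, and the question of whether the exact constants of Theorem~\ref{thm:region} can be approached in polynomial time.

\begin{thebibliography}{99}
\bibitem{AD} J. An and D. \v Z. Djokovi\'c, \emph{Zero patterns and unitary similarity}, arXiv:0807.3580.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp.~1704--1721.
\bibitem{BK} P. V. M. Blagojevi\'c and R. Karasev, \emph{Extensions of theorems of Rattray and Makeev}, arXiv:1011.0869.
\bibitem{DS} P. F. Dietz and D. D. Sleator, \emph{Two algorithms for maintaining order in a list}, Proc. 19th ACM Symposium on Theory of Computing, 1987, pp.~365--372.
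\bibitem{Flury} B. N. Flury, \emph{Common principal components in $k$ groups}, J. Amer. Statist. Assoc., 79 (1984), pp.~892--898.
\bibitem{HK} H. He and D. Kressner, \emph{A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence}, arXiv:2402.16557.
\bibitem{KGD} I. Kempf, P. J. Goulart and S. R. Duncan, \emph{A higher-order generalized singular value decomposition for rank deficient matrices}, arXiv:2102.09822.
\bibitem{KLV} E. Knill, R. Laflamme and L. Viola, \emph{Theory of quantum error correction for general noise}, Phys. Rev. Lett., 84 (2000), pp.~2525--2528.
\bibitem{PS} C. C. Paige and M. A. Saunders, \emph{Towards a generalized singular value decomposition}, SIAM J. Numer. Anal., 18 (1981), pp.~398--405.
\bibitem{Pham} D. T. Pham, \emph{Joint approximate diagonalization of positive definite Hermitian matrices}, SIAM J. Matrix Anal. Appl., 22 (2001), pp.~1136--1152.
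\bibitem{PSVA} S. P. Ponnapalli, M. A. Saunders, C. F. Van Loan and O. Alter, \emph{A higher-order generalized singular value decomposition for comparison of global mRNA expression from multiple organisms}, PLoS ONE, 6 (2011), e28072.
\bibitem{Rattray} B. A. Rattray, \emph{An antipodal-point, orthogonal-point theorem}, Ann. of Math., 60 (1954), pp.~502--512.
\bibitem{VL} C. F. Van Loan, \emph{Generalizing the singular value decomposition}, SIAM J. Numer. Anal., 13 (1976), pp.~76--83.
\end{thebibliography}

\appendix
\section{The choice of signs}\label{app}

We prove Lemma~\ref{lem:signs} with the upper barrier of \cite{BSS}. Before $o_i$ is chosen, put $C=\sum_{j<i}o_jo_j\T$ and $\beta=2N+2(i-1)$. We maintain
\begin{equation}\label{eq:barrier}
C\prec\beta I,\qquad\tr(\beta I-C)^{-1}\le\tfrac12,
\end{equation}
which holds for $i=1$. Let $F=((\beta+2)I-C)^{-1}$ and
\[
\delta=\tr(\beta I-C)^{-1}-\tr F=2\tr\big((\beta I-C)^{-1}F\big)\ge2\tr F^2 .
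\]
The positive definite matrix $\Theta=F+F^2/\delta$ then has trace at most one. Choose the signs of $o=o_i$ on $S_i$ in increasing order of the coordinate $k$, so that $(o)_k\sum_{l<k}\Theta_{kl}(o)_l\le0$. Then
\[
o\T\Theta o\le\sum_{k\in S_i}\Theta_{kk}\le1 .
\]
If $o=0$, the invariant clearly persists. Otherwise $1-o\T Fo\ge o\T F^2o/\delta>0$. Hence $C+oo\T\prec(\beta+2)I$, and the Sherman--Morrison formula gives
\[
\tr\big((\beta+2)I-C-oo\T\big)^{-1}=\tr F+\frac{o\T F^2o}{1-o\T Fo}\le\tr F+\delta\le\tfrac12 .
\]
This is \eqref{eq:barrier} for $i+1$. After $N$ choices, each costing $O(N^3)$ operations, we have $\beta=4N$, which proves the lemma. \qed

\end{document}
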